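# Universal LQR Safety Margins for Linear Systems with Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust dynamic safety margin (RDSM) turns a prestabilizing controller into a robust control barrier function (RCBF). This paper bounds how much safety the prestabilizing gain gives up, for stabilizable linear systems with $n$ states and bounded, symmetric polyhedral constraints. We show that one LQR gain, chosen without a disturbance model, serves every model in which the disturbance may stop at any time. Whenever some causal controller can enforce the constraints, this gain enforces them inflated by $4n(n+1)+\epsilon$. The constant $4n(n+1)$ is exact in the worst case over plants, even for static linear gains tuned to the model. A concave program yields weights with the same leading term when the number of inputs is fixed. The resulting explicit RDSM is an RCBF whose safe set contains the maximal robustly safe set of the correspondingly tightened constraints. Finally, every causal controller that does not know the model loses a factor of at least $2n-2$ in the worst case.

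## I. Introduction

Robust control barrier functions certify that a system can be kept safe despite disturbances [1]. Freire, Jafarpour and Nicotra [2] construct them by prestabilizing the system and treating the reference as an additional state. For linear systems their construction is explicit, and they suggest LQR for the gain. They observe that the result depends strongly on the design matrices. This leaves two questions: how should those matrices be chosen, and how far is the certified set from the best possible one?

### A. Related Literature

Dynamic safety margins originate in the explicit reference governor [3] and were identified as barrier functions in [4]. The natural benchmark is the maximal robustly safe set. It can be approximated by Hamilton–Jacobi analysis [5] or by set iterations [6], both of which scale poorly with the dimension. The closed-form implicit sets of [7] are complete without disturbances and weakly complete with them. For a fixed gain, maximal admissible sets are described in [8], [9], and their dependence on the disturbance size is studied in [10].

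Peak-to-peak optimal control addresses the choice of controller for a given disturbance set. The best linear state feedback may be dynamic and of arbitrarily high order [11], and nonlinear feedback may do better still [12]. Competitive control [13] compares a controller with a clairvoyant one, but in energy rather than in pointwise constraints. Asking one linear rule to serve every demand is the viewpoint of oblivious routing [14]. We are not aware of an earlier dimension-only bound that compares one gain with all safe controllers, over all initial states and disturbance models.

Three of our tools are borrowed. The estimate of an impulse response by splitting time in half underlies the classical peak-gain bounds of [15], [16]. The weight selection follows D-optimal design [17]. The constraint tightening is a continuous-time form of [8], [9].

### B. Contributions

Throughout, the plant is linear and stabilizable, and the constraints form a bounded symmetric polyhedron. Disturbance models must allow the disturbance to stop at any time. In this setting:

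- We prove that one LQR gain loses at most a factor $4n(n+1)+\epsilon$ against every safe causal controller, for all models and initial states at once (Theorem 1).
- We select the LQR weights by concave maximization. For a fixed number of inputs, the loss is at most $(4+o(1))n^2$, and it is $O(n\log\varsigma)$ in terms of a stiffness measure $\varsigma\ge2$ (Theorem 2).
- We construct an RDSM-RCBF whose safe set contains the maximal robustly safe set of the constraints tightened by this loss (Theorem 3).
- We prove that $4n(n+1)$ cannot be improved by static linear gains, even if the model is known (Theorem 4). No model-independent causal controller can guarantee less than $2n-2$ (Theorem 5).

The model used in Theorem 4 is not a constant amplitude bound. If only such bounds are considered, we show that the best universal factor for static gains lies between $2n$ and $4n(n+1)$, but we do not determine it.

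Section II defines the loss of a gain. Section III proves the upper bounds, Section IV constructs the safety margin, and Section V proves the lower bounds. Section VI concludes.

*Notation:* $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the Euclidean, maximum and Frobenius norms, and $\|x\|_P^2=x^\top Px$. The *peak* of a signal $y$ is $\operatorname{ess\,sup}_{t\ge0}\|y(t)\|_\infty$. The support function of a compact set $\mathcal W$ is $h_{\mathcal W}(p)=\max_{d\in\mathcal W}p^\top d$.

## II. Preliminaries

We study the system
$$\dot x=Ax+Bu+d,\qquad y=Cx+Du, \tag{1}$$
with $x,d\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^q$. The state and input constraints are $\|y\|_\infty\le1$. Any disturbance matrix is absorbed into $d$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $[C\;\,D]$ has full column rank.

The rank condition says that the constraint set is bounded. A gain $K$ is *stabilizing* if $A_\pi=A-BK$ is Hurwitz. We write $C_\pi=C-DK$ and denote its rows by $c_i^\top$.

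### A. Disturbance Models

**Definition 1.** A *model* is a nonempty set $\mathcal D$ of locally integrable signals $d:[0,\infty)\to\mathbb R^n$ such that $d\,\mathbf 1_{[0,t]}\in\mathcal D$ whenever $d\in\mathcal D$ and $t\ge0$.

The signals with values in a compact convex set $\mathcal W\ni0$, as in [2], form a model. So do signals with time-varying amplitude bounds, bounded energy, bounded duty cycle or bounded integral. Rate-limited signals in general do not.

A *causal controller* is a map from disturbance signals to input signals such that disturbances agreeing almost everywhere on $[0,t]$ give inputs agreeing almost everywhere on $[0,t]$. It may be nonlinear, have memory, and measure $d$.

Let $\mathcal C^*(\mathcal D)$ be the set of initial states from which some causal controller keeps the peak of $y$ at most $1$ for every $d\in\mathcal D$. This is the maximal robustly safe set. We write $\mathcal C_0=\mathcal C^*(\{0\})$.

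**Definition 2.** The *loss* $\gamma(K)$ of a stabilizing gain is the supremum of the peak of $y$ under $u=-Kx$, over all models $\mathcal D$, all $x(0)\in\mathcal C^*(\mathcal D)$ and all $d\in\mathcal D$.

**Problem 1.** Given $(A,B,C,D)$, find a gain with small loss. Determine the smallest loss that can be guaranteed in dimension $n$.

The quantifier over models can be removed. Call a pair $(x_0,d)$ *recoverable* if (1) has a solution $(x^\circ,u^\circ)$ with these data whose output has peak at most $1$ and which satisfies $x^\circ(t)\in\mathcal C_0$ for all $t$. Call this solution a *witness*.

**Lemma 1.** A pair $(x_0,d)$ is recoverable if and only if $d\in\mathcal D$ and $x_0\in\mathcal C^*(\mathcal D)$ for some model $\mathcal D$.

*Proof.* Suppose such a model exists, and let $(x^\circ,u^\circ)$ be the response of a safe controller to $d$. By causality, its response to $d\,\mathbf 1_{[0,t]}$ also passes through $x^\circ(t)$. That response continues safely without disturbance, so $x^\circ(t)\in\mathcal C_0$.

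Conversely, take a witness and let $\mathcal D$ consist of $d$ and its truncations. For $d'\in\mathcal D$, let $t(d')\in[0,\infty]$ be the last time up to which $d'=d$ almost everywhere. Then $d'$ vanishes after $t(d')$. Apply $u^\circ$ until $t(d')$, followed by a fixed safe input for the state reached.

If $d'$ and $d''$ agree on $[0,s]$, then either $t(d'),t(d'')\ge s$ or $t(d')=t(d'')$. Hence this safe controller is causal. ∎

### B. Robust Dynamic Safety Margins

Let the columns of $[G_x;G_u]$ form a basis of $\ker[A\;\,B]$. As in [2], a reference $v$ defines the prestabilizing controller and the steady-state output
$$\pi(x,v)=G_uv-K(x-G_xv),\qquad \bar y(v)=(CG_x+DG_u)v.$$
The augmented system consists of (1) and $\dot v=w$. The following definition collects the properties established in [2] for families of margins.

**Definition 3.** Consider a compactly indexed family of continuously differentiable *channels* $\delta(x,v)$, and let $\tilde{\mathcal C}$ be the set where all are nonnegative. The family is an *RDSM-RCBF* for $\mathcal W$ if:

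1. $\tilde{\mathcal C}$ is compact, and on it $\|Cx+D\pi(x,v)\|_\infty\le1$ and $\|\bar y(v)\|_\infty\le1$;
2. there is a class $\mathcal K$ function $\alpha$ such that, on $\tilde{\mathcal C}$, the input $(u,w)=(\pi(x,v),0)$ satisfies
$$\dot\delta\ge-\alpha(\delta)\quad\text{for every channel and every }d\in\mathcal W. \tag{2}$$

The associated safety filter selects the pair $(u,w)$ closest to a nominal one, subject to (2) and $\|Cx+Du\|_\infty\le1$. By definition, it is feasible on $\tilde{\mathcal C}$.

## III. Universal LQR Prestabilizer

Let $\mathcal S$ be the set of weights $\mu\in\mathbb R^q$ with $\mu_i>0$ and $\sum_i\mu_i=1$. Set $M=\operatorname{diag}(\mu)$ and $R=D^\top MD\succ0$.

By Assumption 1 and standard LQR theory [18], the cost $\int_0^\infty y^\top My\,dt$ of the undisturbed system has optimal value $x^\top Px$ with $P\succ0$. The optimal gain
$$K_\mu=R^{-1}(B^\top P+D^\top MC)$$
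is stabilizing and satisfies
$$A_\pi^\top P+PA_\pi+C_\pi^\top MC_\pi=0,\qquad B^\top P+D^\top MC_\pi=0. \tag{3}$$
Since $A_\pi$ is Hurwitz, the implicit function theorem shows that $P$ and $K_\mu$ depend smoothly on $\mu$. Define
$$\varsigma=|\operatorname{tr}A_\pi|\int_0^\infty\|P^{1/2}e^{A_\pi t}P^{-1/2}\|_F^2\,dt,\qquad
\Lambda=\min\left\{2\sqrt n,\;2+\sqrt{\ln(16\varsigma)}\right\}.$$
The number $\varsigma$ multiplies a total decay rate by a total decay time, so it measures stiffness.

### A. Two Estimates

For fixed $\mu$, we use the *normalized coordinates* $P^{1/2}x$ and $R^{1/2}u$, in which $P=I$ and $R=I$. The output is unchanged. With $H=M^{1/2}C_\pi$ and $J=M^{1/2}D$, we obtain from (3)
$$A_\pi+A_\pi^\top=-H^\top H,\qquad B=-H^\top J,\qquad J^\top J=I. \tag{4}$$

**Lemma 2.** In normalized coordinates, let $Z$ be either $A_\pi$ or $A_\pi^\top$. Then $\int_0^\infty\|He^{Zt}\|_F^2dt=n$. Moreover, every matrix $N$ with $n$ columns satisfies
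$$\int_0^\infty\|Ne^{Zt}H^\top\|_F\,dt\le\Lambda\left(\int_0^\infty\|Ne^{Zt}\|_F^2\,dt\right)^{1/2}.$$

*Proof.* Put $f(t)=\|Ne^{Zt}H^\top\|_F$, $\varphi(t)=\|Ne^{Zt}\|_F^2$ and $g=\int_0^\infty\varphi\,dt$. By (4), $\dot\varphi=-f^2$. For $N=I$, this gives
$$\int_s^\infty\|e^{Zt}H^\top\|_F^2\,dt=\|e^{Zs}\|_F^2. \tag{5}$$
Taking $s=0$ and transposing proves the first claim for both choices of $Z$.

Since $f(2s)\le\|Ne^{Zs}\|_F\,\|e^{Zs}H^\top\|_F$, the Cauchy–Schwarz inequality and (5) yield
$$\int_{t_0}^\infty f\,dt\le2\sqrt g\,\|e^{Zt_0/2}\|_F\qquad(t_0\ge0). \tag{6}$$
At $t_0=0$, the right side is $2\sqrt{ng}$.

For the other bound, set $\Theta=\int_0^\infty\|e^{Zt}\|_F^2dt$, $t_1=\|H\|_F^{-2}$ and $t_2=8\Theta$. Since $\|H\|_F^2=2|\operatorname{tr}A_\pi|$, we have $t_2/t_1=16\varsigma$. This ratio is at least $8n$ by the first claim. We integrate over three intervals.

- On $[0,t_1]$, the bound $f^2\le\|H\|_F^2\varphi$ gives $\int f\le\sqrt g$.
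- On $[t_1,t_2]$, the identity $\int_0^\infty tf^2dt=g$ gives $\int f\le\sqrt{g\ln(t_2/t_1)}$.
- On $[t_2,\infty)$, (6) gives $\int f\le\sqrt g$. Indeed, $\|e^{Zt}\|_F$ is nonincreasing, so $\|e^{Zt_2/2}\|_F^2\le2\Theta/t_2=1/4$.

Adding the three bounds completes the proof. ∎

The next lemma controls the whole set $\mathcal C_0$ without computing it.

**Lemma 3.** In normalized coordinates, every $x\in\mathcal C_0$ and every matrix $N$ with $n$ columns satisfy
$$\|Nx\|\le\Lambda\left(\int_0^\infty\|Ne^{A_\pi^\top t}\|_F^2\,dt\right)^{1/2}. \tag{7}$$
If also $\|Cx+Du\|_\infty\le1$, then $\|u+K_\mu x\|\le1+\Lambda\sqrt n$.

*Proof.* Take a safe undisturbed trajectory from $x$. Along it, set $\nu=u+K_\mu x$ and $\eta=M^{1/2}y=Hx+J\nu$. The weights sum to one, so $\|\eta\|\le1$ almost everywhere. By (4),
$$\dot x=A_\pi x+B\nu=-A_\pi^\top x-H^\top\eta.$$
The trajectory is bounded and $A_\pi$ is Hurwitz. Integrating the derivative of $e^{A_\pi^\top t}x(t)$ therefore gives
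$$x(0)=\int_0^\infty e^{A_\pi^\top t}H^\top\eta(t)\,dt.$$
Now (7) follows from Lemma 2. In particular, $\|Hx\|\le\Lambda\sqrt n$. The last claim follows from
$$u+K_\mu x=J^\top\big(M^{1/2}(Cx+Du)-Hx\big).\qquad\blacksquare$$

### B. One Gain for All Models

Lemmas 1 and 3 show that every safe controller differs from LQR feedback by a bounded signal. The disturbance does not enter this bound.

**Theorem 1 (Universal gain).** Under Assumption 1, for every $\epsilon>0$ there is $\mu\in\mathcal S$ such that
$$\gamma(K_\mu)\le4n(n+1)+\epsilon.$$

*Proof.* Fix $\mu$ and use normalized coordinates. Define
$$g_i=\int_0^\infty\|c_i^\top e^{A_\pi t}\|^2dt,\qquad g_i'=\int_0^\infty\|c_i^\top e^{A_\pi^\top t}\|^2dt.$$
The first claim of Lemma 2 gives
$$\sum_i\mu_ig_i=\sum_i\mu_ig_i'=n. \tag{8}$$

By Lemma 1, it suffices to consider a recoverable pair $(x_0,d)$ with witness $(x^\circ,u^\circ)$. Let $x$ be the response to the same pair under $u=-K_\mu x$. Set $\nu=u^\circ+K_\mu x^\circ$ and $z=x^\circ-x$. The disturbance cancels:
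$$\dot z=A_\pi z+B\nu,\qquad z(0)=0,\qquad y_i=c_i^\top x^\circ-c_i^\top z.$$
Lemma 3 gives $\|\nu\|\le1+\Lambda\sqrt n$ almost everywhere. Since $B=-H^\top J$, Lemma 2 then gives
$$|c_i^\top z(t)|\le(1+\Lambda\sqrt n)\,\Lambda\sqrt{g_i}. \tag{9}$$
Also, $|c_i^\top x^\circ|\le\Lambda\sqrt{g_i'}$ by (7). Using $\Lambda\le2\sqrt n$, we obtain $\gamma(K_\mu)\le\max_i\Gamma_i(\mu)$, where
$$\Gamma_i(\mu)=2\sqrt{ng_i'}+2(2n+1)\sqrt{ng_i}.$$
By (8) and Jensen's inequality,
$$\sum_i\mu_i\Gamma_i(\mu)\le2n+2n(2n+1)=4n(n+1). \tag{10}$$

It remains to turn this average into a maximum. We use the Hartman–Stampacchia theorem [19]: if $F$ is a continuous map from a nonempty compact convex subset of $\mathbb R^q$ to $\mathbb R^q$, then some point $\xi$ of that set satisfies $(\xi'-\xi)^\top F(\xi)\le0$ for every $\xi'$ in the set.

Fix $s\in(0,1)$. For $\xi$ in the closed simplex, put $\mu(\xi)=(1-s)\xi+s\mathbf 1/q\in\mathcal S$. Apply the theorem to the continuous nonnegative map $F(\xi)=\Gamma(\mu(\xi))$. Testing with the vertices of the simplex and using (10),
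$$\max_iF_i(\xi)\le\xi^\top F(\xi)\le\frac{\mu(\xi)^\top F(\xi)}{1-s}\le\frac{4n(n+1)}{1-s}.$$
Choosing $s$ small proves the claim. ∎

### C. Choosing the Weights

The weights in Theorem 1 come from a fixed point. A concave program gives nearly the same bound.

**Theorem 2 (Concave design).** Under Assumption 1, the function
$$\Phi(\mu)=\ln\det P+\ln\det R+\frac1q\sum_{i=1}^q\ln\mu_i$$
is strictly concave on $\mathcal S$ and has a unique maximizer $\mu^*$. With $\Lambda$ evaluated at $\mu^*$,
$$\begin{aligned}\gamma(K_{\mu^*})&\le1+(1+\Lambda\sqrt n)\sqrt{(1+\Lambda^2)(n+m+1)}\\&\le1+(2n+1)\sqrt{(4n+1)(n+m+1)}.\end{aligned}$$

*Proof.* For each $x$, the value $x^\top Px$ is a minimum of functions linear in $\mu$. Hence $P$ is concave in the semidefinite order, while $R$ is linear. Since $\ln\det$ is concave and increasing, $\Phi$ is concave, and its last term makes it strictly concave.

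Both $P$ and $R$ are bounded above on $\mathcal S$, so $\Phi\to-\infty$ at the boundary. A unique maximizer therefore exists.

Differentiate the first identity in (3). The terms containing the derivative of $K_\mu$ cancel by the second identity, leaving
$$\frac{\partial P}{\partial\mu_i}=\int_0^\infty e^{A_\pi^\top t}c_ic_i^\top e^{A_\pi t}dt.$$
Let $D_i$ be row $i$ of $D$ and put $\ell_i=D_iR^{-1}D_i^\top$. Then
$$\frac{\partial\Phi}{\partial\mu_i}=g_i+\ell_i+\frac1{q\mu_i}.$$
At $\mu^*$ these derivatives are all equal. By (8) and $\sum_i\mu_i\ell_i=m$, their common value is $n+m+1$. Thus $g_i+\ell_i\le n+m+1$ for every $i$.

Return to normalized coordinates and the notation of the previous proof. We have $y_i=y_i^\circ-D_i\nu-c_i^\top z$ almost everywhere, where $y^\circ$ is the output of the witness. By Lemma 3 and (9),
$$|y_i|\le1+(1+\Lambda\sqrt n)\big(\sqrt{\ell_i}+\Lambda\sqrt{g_i}\big).$$
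The Cauchy–Schwarz inequality gives the first bound, and $\Lambda\le2\sqrt n$ gives the second. ∎

Neither bound depends on the number of constraints. For $m\le n$, the first is $O(n\ln(16\varsigma))$. A quadratic loss therefore requires a closed loop whose stiffness is exponential in $n$.

## IV. Universal Robust Dynamic Safety Margin

We now turn a bound on the loss into a bound on the certified set. Fix a stabilizing gain $K$, a compact convex set $\mathcal W\ni0$, and $\epsilon\in(0,1)$. Let $P\succ0$ satisfy $A_\pi^\top P+PA_\pi\prec0$. For $K=K_\mu$, the LQR matrix qualifies because $C_\pi$ has full column rank.

Index the one-sided constraints by $i\in\{\pm1,\dots,\pm q\}$, with $c_{-i}=-c_i$ and $\bar y_{-i}=-\bar y_i$. Put $\tilde x=x-G_xv$ and
$$r_i(\tau)=\int_0^\tau h_{\mathcal W}\big(e^{A_\pi^\top s}c_i\big)\,ds.$$
This function is nonnegative and nondecreasing, with finite limit $r_i(\infty)$.

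Choose $\beta>0$ such that $\|\xi\|_P\le\beta$ implies $\|C_\pi\xi\|_\infty\le\epsilon/2$. Since $e^{A_\pi T}\to0$, every sufficiently large horizon $T$ satisfies
$$\xi^\top P\big(A_\pi\xi+e^{A_\pi T}d\big)<0\quad\text{if }\|\xi\|_P=\beta,\ d\in\mathcal W, \tag{11}$$
$$\|e^{A_\pi T}\xi\|_P\le\beta/2\quad\text{if }\|C_\pi\xi\|_\infty\le1. \tag{12}$$
Fix such a horizon and define the channels
$$\begin{aligned}
\delta_{\tau,i}(x,v)&=1-\bar y_i(v)-c_i^\top e^{A_\pi\tau}\tilde x-r_i(\tau),\qquad\tau\in[0,T],\\
\delta_{\infty,i}(x,v)&=1-\epsilon-\bar y_i(v)-r_i(\infty),\\
\delta_F(x,v)&=\beta^2-\|e^{A_\pi T}\tilde x\|_P^2.
\end{aligned} \tag{13}$$
They are jointly continuously differentiable in $(\tau,x,v)$.

For $\theta>0$, let $\mathcal C^*_\theta(\mathcal W)$ be the maximal robustly safe set for disturbances in $\mathcal W$ and constraints $\|y\|_\infty\le\theta$.

**Theorem 3 (Universal RDSM).** Under Assumption 1, the family (13) is an RDSM-RCBF for $\mathcal W$, and $\tilde{\mathcal C}$ is robustly invariant under $(u,w)=(\pi(x,v),0)$.

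Moreover, let $\gamma>0$ be any upper bound on $\gamma(K)$. For every reference with $\theta=(1-\epsilon-\|\bar y(v)\|_\infty)/\gamma>0$,
$$\big(G_xv+\mathcal C^*_\theta(\mathcal W)\big)\times\{v\}\subset\tilde{\mathcal C}. \tag{14}$$
The function $\alpha$ can be chosen so that, at all these points, every $(u,0)$ with $\|Cx+Du\|_\infty\le1$ satisfies (2).

*Proof.* The channels $\delta_{0,i}$ and $\delta_{\infty,i}$ give the two inequalities in item 1 of Definition 3. By Assumption 1, these inequalities bound $x$ and $v$. Hence the closed set $\tilde{\mathcal C}$ is compact.

To prove invariance, extend the first formula in (13) to all $\tau\ge0$. On $\tilde{\mathcal C}$ and for $\tau\ge T$, we have $\|e^{A_\pi\tau}\tilde x\|_P\le\beta$. Thus $\delta_{\tau,i}\ge\delta_{\infty,i}+\epsilon/2>0$.

Under the input $(\pi,0)$, the deviation satisfies $\dot{\tilde x}=A_\pi\tilde x+d$. For a solution starting in $\tilde{\mathcal C}$, variation of constants gives
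$$\delta_{\tau,i}(x(t),v)\ge\delta_{\tau+t,i}(x(0),v)\ge0.$$
The channels $\delta_{\infty,i}$ are constant. The vector $\xi=e^{A_\pi T}\tilde x$ satisfies $\dot\xi=A_\pi\xi+e^{A_\pi T}d$, so (11) keeps $\delta_F\ge0$. This proves invariance.

Applying invariance to constant disturbances shows that $\delta=0$ implies $\dot\delta\ge0$ on $\tilde{\mathcal C}$. As in [2], compactness now provides $\alpha$. Let $\hat\alpha(c)$ be the supremum of $\max\{0,-\dot\delta\}$ over all channels, all $d\in\mathcal W$ and all points of $\tilde{\mathcal C}$ with $\delta\le c$, taken as zero if there are none. This function is bounded and nondecreasing, and it tends to zero as $c\downarrow0$. Therefore
$$\alpha(c)=kc+\int_1^2\hat\alpha(sc)\,ds$$
is of class $\mathcal K$ and satisfies (2) for every $k>0$.

To prove (14), let $\tilde x\in\mathcal C^*_\theta(\mathcal W)$. Scale Definition 2 by $\theta$. For every disturbance in $\mathcal W$, the output $C_\pi\tilde x(t)$ of the prestabilized system then has peak at most $\theta\gamma$. Maximizing over disturbances gives
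$$c_i^\top e^{A_\pi\tau}\tilde x+r_i(\tau)\le\theta\gamma=1-\epsilon-\|\bar y(v)\|_\infty\qquad(\tau\ge0).$$
Hence $\delta_{\tau,i}\ge\epsilon$, and letting $\tau\to\infty$ gives $\delta_{\infty,i}\ge0$. Taking $\tau=0$ and using (12) gives $\delta_F\ge3\beta^2/4$. This proves (14).

Finally, $\dot\delta_{\infty,i}=0$ whenever $w=0$. The other channels are bounded away from zero at the points in (14), and their derivatives are uniformly bounded for admissible inputs. The last claim follows by taking $k$ large. ∎

With the gain of Theorem 1 or Theorem 2, the same $K$ and the same $\gamma$ work for every $\mathcal W$. In (13), only the scalars $r_i$ and the horizon depend on the disturbance set.

**Remark 1.** The tightening $r_i$ cannot be replaced by the contraction tube of [2], in any norm. Consider the unactuated system $\dot x_j=\lambda_j(-x_j+d)$, $j=1,2$, with $0<\lambda_1<\lambda_2$, $|x_j|\le1$ and scalar $|d|\le d_{\max}$. It is safe for $d_{\max}=1$.

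Every contraction rate satisfies $c\le\lambda_1$, and the steady-state tube contains the point $(\lambda_1,\lambda_2)d_{\max}/c$. The tube thus fits the constraints only if $d_{\max}\le\lambda_1/\lambda_2$, which can be arbitrarily small. A related limitation of invariant ellipsoids appears in [20].

## V. A Worst-Case Example

Both lower bounds use the single-input plant
$$\dot x_j=\lambda_j(x_j+u)+d_j,\qquad\lambda_j=L^j,\qquad j=1,\dots,n, \tag{15}$$
with $L>1$ and constraints $|u|\le1$, $|x_j|\le1$. It is controllable and satisfies Assumption 1.

An undisturbed trajectory with $|u|\le1$ is bounded exactly when
$$x_j(t)=-\int_0^\infty\lambda_je^{-\lambda_js}u(t+s)\,ds\quad\text{for all }j. \tag{16}$$
Thus $\mathcal C_0$ consists of the vectors (16) at $t=0$. It is convex, symmetric and contained in $[-1,1]^n$.

Any locally absolutely continuous path $x^\circ$ in $\mathcal C_0$, together with any input $|u^\circ|\le1$, is a witness for
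$$d=\dot x^\circ-Ax^\circ-Bu^\circ. \tag{17}$$

### A. Static Gains

For a stabilizing gain $K$, define
$$k_1(t)=\sum_jK_j\lambda_je^{-\lambda_jt},\qquad k_2(t)=Ke^{A_\pi t}B,$$
and set $a=\int_0^\infty|k_1|\,dt$ and $b=\int_0^\infty|k_2|\,dt$. By (16), $a=\max_{x\in\mathcal C_0}Kx$. The number $b$ is the peak gain from a matched disturbance to the input. These two quantities cannot both be small.

**Lemma 4.** For every $\epsilon>0$ and all sufficiently large $L$, every stabilizing gain for (15) satisfies $ab\ge4n^2-\epsilon$.

*Proof.* Define the rational functions
$$F(s)=1-\sum_j\frac{K_j\lambda_j}{s+\lambda_j},\qquad S(s)=\frac1{F(-s)}=\frac{\det(sI-A)}{\det(sI-A_\pi)}.$$
The zeros of $F$ are the negatives of the eigenvalues of $A_\pi$, so they lie in the open right half-plane. Each $-\lambda_j$ is a simple pole of $F$. For $\operatorname{Re}s\ge0$,
$$F(s)=1-\int_0^\infty e^{-st}k_1(t)\,dt,\qquad S(s)=1-\int_0^\infty e^{-st}k_2(t)\,dt. \tag{18}$$
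Both functions have a zero in the right half-plane, so $a,b\ge1$.

Suppose that $ab<4n^2-\epsilon$ for a sequence of gains with $L\to\infty$. Then $a$ and $b$ are bounded along the sequence. Put $\omega_j=L^{j+1/2}$ for $j=0,\dots,n$. Uniformly on the circle $|s|=\omega_j$,
$$\frac{\lambda_i}{s+\lambda_i}\longrightarrow\begin{cases}1,&i>j,\\0,&i\le j.\end{cases} \tag{19}$$

By (18), the numbers $1-F(\omega_j)$, $j=0,\dots,n-1$, are bounded. By (19), they are obtained from $K$ through a matrix that converges to an invertible triangular matrix. Hence $K$ is bounded, and we may assume that it converges.

It follows that $F$ converges uniformly on the $j$-th circle to a real constant $f_j$. This constant is nonzero, because
$$|F(\mathrm i\omega_j)|=\frac1{|S(-\mathrm i\omega_j)|}\ge\frac1{1+b}.$$

For large $L$, the winding number of $F$ on each circle is therefore zero. The annulus $\omega_{j-1}<|s|<\omega_j$ contains exactly one pole, so by the argument principle it contains exactly one zero, counted with multiplicity. This zero is real by conjugate symmetry, and hence positive. Thus $F$ changes sign between $\omega_{j-1}$ and $\omega_j$, which gives
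$$f_{j-1}f_j<0,\qquad j=1,\dots,n.$$

For every $t\ge0$, we have $\sum_j|e^{-\omega_jt}-e^{-\omega_{j-1}t}|\le1$. Consequently, (18) implies
$$\begin{aligned}
a&\ge\sum_{j=1}^n|F(\omega_j)-F(\omega_{j-1})|\longrightarrow\sum_{j=1}^n\big(|f_j|+|f_{j-1}|\big),\\
b&\ge\sum_{j=1}^n|S(\omega_j)-S(\omega_{j-1})|\longrightarrow\sum_{j=1}^n\left(\frac1{|f_j|}+\frac1{|f_{j-1}|}\right).
\end{aligned}$$
By the Cauchy–Schwarz inequality, the product of the two limits is at least $(2n)^2$. This is a contradiction. ∎

**Theorem 4 (Optimality of LQR).** For every $n\ge1$, every $\epsilon>0$ and all sufficiently large $L$, the plant (15) has a model $\mathcal D$ with $0\in\mathcal C^*(\mathcal D)$ and the following property. For one fixed $d\in\mathcal D$, every stabilizing gain produces from $x(0)=0$ an input with peak at least $4n(n+1)-\epsilon$.

*Proof.* Let $\zeta\in\mathcal C_0$. Let $\phi:[0,\infty)\to[-1,1]$ be continuous, piecewise linear and compactly supported, with $\phi(0)=0$. Call $x^\circ=\phi\zeta$, $u^\circ=\phi$ an *episode*, and define its disturbance by (17).

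As in the proof of Theorem 1, the difference $z=x^\circ-x$ satisfies $\dot z=A_\pi z+B(1+K\zeta)\phi$. The input $u=-Kx^\circ+Kz$ produced by the gain is therefore
$$u(t)=-(K\zeta)\phi(t)+(1+K\zeta)\int_0^tk_2(s)\phi(t-s)\,ds. \tag{20}$$
Choose $K\zeta$ near $a$, $t$ large and $\phi(t)=-1$. Let $\phi(t-s)$ equal $\operatorname{sign}k_2(s)$ outside a set of small measure. Then (20) is arbitrarily close to $a+(1+a)b$.

The same supremum is obtained from a countable family of episodes that does not depend on $K$. It suffices to take $\zeta$ in a countable dense subset of $\mathcal C_0$ and $\phi$ with rational breakpoints and values.

Concatenate these episodes so that each occurs infinitely often, separated by pauses whose lengths tend to infinity. The result is a witness for a single pair $(0,d)$. By Lemma 1, $d$ belongs to a model with $0\in\mathcal C^*(\mathcal D)$.

For any stabilizing $K$, the effect on $u$ of all episodes preceding a pause of length $p$ is at most $(1+a)\int_p^\infty|k_2|$, which tends to zero. Hence the peak of $u$ is at least
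$$a+b+ab\ge2\sqrt{ab}+ab.$$
Lemma 4, applied with a smaller $\epsilon$, completes the proof. ∎

Theorems 1 and 4 determine the constant sought in Problem 1.

**Corollary 1.** Over all systems with $n$ states that satisfy Assumption 1,
$$\sup_{(A,B,C,D)}\ \inf_{K\text{ stabilizing}}\gamma(K)=4n(n+1).$$
The value is unchanged if only single-input plants, or only the LQR gains $K_\mu$, are allowed.

**Remark 2.** Theorem 3 uses the loss only on constant amplitude bounds. Lemma 4 also gives a lower bound for those models. For $\mathcal W=\{0\}$, the initial input on $\mathcal C_0$ reaches $a$. For $\mathcal W=B[-1,1]$, a causal controller can cancel the disturbance, whereas the gain needs peak $b$.

Every gain thus loses at least $\sqrt{4n^2-\epsilon}$ on one of these two models. The best universal factor for constant amplitude bounds therefore lies in $[2n,\,4n(n+1)]$.

### B. Arbitrary Controllers

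A safety filter with a moving reference is a nonlinear dynamic controller, so Theorem 4 does not apply to it. Without knowledge of the model, however, even such controllers incur a loss that grows with $n$.

**Theorem 5.** For every $n\ge1$, every $\epsilon>0$ and all sufficiently large $L$, the following holds for (15). Every causal controller started at $x(0)=0$ produces an output with peak at least $2n-2-\epsilon$ for some recoverable pair $(0,d)$.

*Proof.* Let $\gamma$ be the supremum of these peaks. We may assume that $\gamma\le2n$. Below, $o(1)$ refers to $L\to\infty$ and is uniform over controllers.

A *history* is a witness with $x^\circ(0)=0$, restricted to a finite interval. Any path in $\mathcal C_0$ from the origin on a finite interval, with $|u^\circ|\le1$ and $d$ given by (17), is a history, since it can be continued safely with $d=0$.

Given a history, let $(x,u)$ be the controller's response and put $z=x-x^\circ$. Then
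$$\dot z_j=\lambda_j(z_j+u-u^\circ). \tag{21}$$
We have $|z_j|\le2n+1$ and $|\dot z_j|\le c\lambda_j$, where $c=4n+2$.

Let $m_j$ be the supremum of $z_j$ at the end of a history. Clearly $m_1\ge0$. Every history can be extended by moving $x^\circ$ linearly to $0$ in an arbitrarily short time, which changes $z$ arbitrarily little. Thus $m_j$ is also the supremum over histories ending at $x^\circ=0$. In particular, $m_n\le\gamma$. It suffices to prove
$$m_{j+1}\ge m_j+2-o(1),\qquad1\le j<n. \tag{22}$$

Set $T=L^{-j-1/2}$. We first construct an input $p$ such that
$$|p|\le1,\qquad\int_0^\infty\lambda_ie^{-\lambda_it}p(t)\,dt=0\ \text{ for all }i,\qquad\frac1T\int_0^Tp\,dt=1-o(1). \tag{23}$$
The intervals $I_0=(L^{-j-3/4},T)$ and $I_k=(L^{-k-1/4},L^{-k+1/4})$, $k=1,\dots,n$, are disjoint. The integral of $\lambda_ie^{-\lambda_it}$ over $I_k$ tends to $1$ if $k=i$ and to $0$ otherwise, including for $k=0$. The moment equations are therefore solved by
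$$p=\mathbf 1_{I_0}-\sum_{k=1}^n\sigma_k\mathbf 1_{I_k}\quad\text{with }\sigma_k=o(1).$$
This input satisfies (23) for large $L$. By (16), the undisturbed trajectories from $0$ with inputs $\pm p$ remain in $\mathcal C_0$.

Take a history ending with $x^\circ=0$ and $z_j\ge m_j-1/L$. Extend it for time $T$ with $d=0$ in two ways, using $u^\circ=-p$ and $u^\circ=p$. The controller sees the same disturbance in both cases and applies the same input. Let a bar denote the average over the extension.

In the first extension, $z_j$ increases by at most $1/L$, by the definition of $m_j$. Since $\lambda_jT=L^{-1/2}$, averaging (21) gives $\bar z_j+\bar u+\bar p\le L^{-1/2}$. The derivative bound gives $\bar z_j\ge m_j-1/L-cL^{-1/2}$. Hence
$$\bar u\le-m_j-1+o(1).$$

In the second extension, $z_{j+1}$ changes by at most $c$, while $\lambda_{j+1}T=L^{1/2}$. Averaging (21) for the index $j+1$ gives
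$$m_{j+1}\ge\bar z_{j+1}\ge\bar p-\bar u-cL^{-1/2}\ge m_j+2-o(1).$$
This proves (22). ∎

## VI. Conclusion

For stabilizable linear systems with bounded symmetric polyhedral constraints, the prestabilizing gain can be chosen before the disturbance model is known. Provided that disturbances may stop at any time, one LQR gain is within $4n(n+1)+\epsilon$ of every safe causal controller. No static linear gain has a better worst-case constant. A concave program selects weights with a comparable guarantee, and an explicit safety margin converts that guarantee into an inner bound on the certified set.

Two questions remain open. For static gains and constant amplitude bounds, the best universal factor lies between $2n$ and $4n(n+1)$. For arbitrary causal controllers and all models, it lies between $2n-2$ and $4n(n+1)$.
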